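# The Complexity of Verifying Small Neural Networks in Quantised Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a small neural network remains easy to verify once it is quantised. Over the rationals, reachability for a ReLU network with $n$ nodes and encoding length $L$ is decidable in time $2^n\,\mathrm{poly}(L)$. The rational, fixed-point and floating-point versions of the problem are all NP-complete, but we show that they depend on $n$ in very different ways. In fixed-point arithmetic the complexity is $2^{\Theta(n^2)}\,\mathrm{poly}(L)$. In floating-point arithmetic it is $L^{\Theta(n^2)}$, and the problem is W[1]-hard in $n$. The lower bounds on running time assume the Exponential Time Hypothesis. They hold for interval specifications and even without activation functions. If the bit-width is given in binary and the parameters are dyadic, the fixed-point bound is unchanged, whereas floating-point reachability is NP-complete already for networks with three inputs, three hidden neurons and three outputs.

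## 1 Introduction

The basic verification task for a feedforward neural network (FNN) is *reachability*: decide whether some admissible input produces an output in a given set. Over the rationals and for linear specifications, this is NP-complete [Katz et al., 2017; Sälzer and Lange, 2021]. Deployed networks use finite-width arithmetic, and guarantees obtained over the rationals can fail there [Jia and Rinard, 2021]. Following Henzinger et al. [2021], Alsmann, Lange and Sälzer [2026] therefore classified reachability in quantised settings. For linear specifications, every entry of their classification reads "NP-complete", whether the arithmetic is fixed- or floating-point and whether its width is given in unary or binary. They conclude that sound quantised verification need not be asymptotically more expensive than rational verification.

Rational verification has a property that NP-completeness does not record. A network with $n$ nodes has at most $2^n$ activation patterns, and each leaves a linear program. The exponential cost is thus confined to the number of nodes, and the length of the numbers contributes only a polynomial factor. Complete branch-and-bound verifiers rest on this fact.

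In this paper we ask whether this property survives quantisation. The answer depends on the arithmetic.

1. In fixed-point arithmetic it survives, but the exponent grows from $n$ to $\Theta(n^2)$.
2. In floating-point arithmetic it fails. Each fixed $n$ admits a polynomial algorithm, but the degree must be $\Theta(n^2)$.
3. With the bit-width in binary and dyadic parameters, the fixed-point bound stays the same. Floating-point reachability becomes NP-complete for a single architecture with nine nodes.

The lower bounds in the first two items assume the Exponential Time Hypothesis (ETH). In their hard instances no ReLU ever receives a negative argument, so the hardness is due to rounding alone.

The closest earlier work concerns exact arithmetic. Froese et al. [2026] prove W-hardness in the input dimension and in the depth, and Bournez et al. [2026] prove NP-hardness at width four. Both necessarily use an unbounded number of nodes. Integer-programming encodings of quantised networks appear in verification tools, cf. [Zhang et al., 2022], and our fixed-point upper bound uses one. That rounding is itself a source of non-linearity is known from work on expressiveness, cf. [Hwang et al., 2025]. We know of no earlier tight bounds for quantised verification in terms of the number of nodes.

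Section 2 fixes the model and collects the results we import. Section 3 states the decision problems. Sections 4 and 5 treat linear constraints for quantised and dynamically quantised FNN. Section 6 covers bit-vector constraints, and Section 7 discusses limitations. One rounding calculation is deferred to the appendix.

## 2 Preliminaries

**Finite-width arithmetics.** Let $R(t)$ be the integer nearest to $t$, with ties going to the even one.

The *fixed-point* format with parameters $f\le b$ contains the numbers $X2^{-f}$ for integers $-2^{b-1}\le X<2^{b-1}$. We call $X$ the value *in units*. A real $t$ is rounded to $R(t2^f)2^{-f}$.

The *floating-point* format with parameters $p,e\ge2$ has $p$ significant bits, including the leading one. Its exponents range from $E_{\min}=2-2^{e-1}$ to $E_{\max}=2^{e-1}-1$. As in IEEE 754, it contains zero and subnormal numbers. A real $t\neq 0$ is rounded to
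$$\mathrm{fl}(t)=\mathrm{ulp}(t)\,R\big(t/\mathrm{ulp}(t)\big),\qquad \mathrm{ulp}(t)=2^{\max(\lfloor\log_2|t|\rfloor,\,E_{\min})-p+1}.$$

In both formats, overflow saturates. Rounding is monotone and fixes representable numbers.

**Feedforward neural networks.** An FNN is layered. A neuron with weights $w_1,\dots,w_d$ and bias $c$ computes $\mathrm{relu}(w_1y_1+\dots+w_dy_d+c)$ from the preceding layer. In a finite-width arithmetic, every product and every sum is rounded, and the sum is evaluated from left to right. The *nodes* are the inputs and the neurons, and $n$ is always their number. An evaluation consists of $O(n^2)$ operations, each an addition, a multiplication by a constant or a ReLU.

**Integer programs.** We use three known results.

**Proposition 1** ([IP, 2026])**.** *Feasibility of an integer linear program with $d$ variables and encoding length $L$ is decidable in time $2^{O(d)}\,\mathrm{poly}(L)$.*

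This result is a recent preprint. With the classical $d^{O(d)}$ bound of Kannan [1987] instead, our fixed-point upper bounds become $2^{O(n^2\log n)}\mathrm{poly}(L)$, and all other theorems are unaffected.

**Proposition 2** ([Cook et al., 1986])**.** *Let $A$ be an integer matrix with $d$ columns and all subdeterminants at most $\Delta$ in absolute value. If $Az\le\beta$ has an integer solution, then every real solution is within $\ell_\infty$-distance $d\Delta$ of one.*

**Proposition 3** ([Chistikov et al., 2024])**.** *Integer feasibility is in NP for systems of equations and inequalities that are linear in terms $x$, $2^x$ and $x\bmod 2^y$, where $x,y$ are variables.*

**Hardness assumptions.** By sparsification [Impagliazzo et al., 2001] and the textbook reduction from 3SAT, ETH implies the following for some $\eta>0$.

> (E) Subset Sum with $m$ items cannot be solved in time $2^{\eta m}$ times a polynomial in the input length.

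Deciding whether exactly $K$ of the items sum to the target is W[1]-hard in $K$ [Downey and Fellows, 1995].

## 3 Verifying Small FNN: Overview

We study the problems of Alsmann et al. [2026], separated by arithmetic. Let $\mathcal F\in\{\mathrm{fix},\mathrm{float}\}$, and let $L$ denote the length of an instance.

**$\mathrm{Reach}_{\mathcal F}(\mathrm{LP})$:** given a format, an FNN and input and output specifications, with all numbers written as words of that format, decide whether some representable input satisfies the input specification and yields an output satisfying the output specification. Here the bit-width is at most $L$.

**$\mathrm{Reach}(\mathcal F,\mathrm{LP})$:** the *dynamically quantised* version, in which the format parameters are written in binary and all other numbers as fractions.

In the dynamic version we assume that these fractions are dyadic and within the range of the format. Parameters obtained by training in a binary format are always dyadic. Such numbers can be rounded to the format in polynomial time, so we take them to be representable.

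Our specifications restrict each input and each output to an interval. This is the weakest usual kind of linear specification. The upper bounds extend to general linear constraints evaluated in the format, provided that each such constraint is counted as one more node.

**$\mathrm{Reach}_{\mathcal F}(\mathrm{BV})$:** as $\mathrm{Reach}_{\mathcal F}(\mathrm{LP})$, but the specifications are Boolean combinations of equations between bitwise expressions over the input words and over the output words, respectively.

The lower bounds of Section 4 pass through an intermediate problem. A *bounded system* is a set of linear equations with integer coefficients over variables in $\{0,\dots,2^\nu-1\}$, where $\nu\ge1$ is given in unary. Some variables may be *marked*. For a marked variable $z$, the number $z+1$ must be a power of two.

Equations $\ell_r(z)=0$ can be merged into the single equation $\sum_r\Gamma^r\ell_r(z)=0$, where the integer $\Gamma$ exceeds every $|\ell_r|$ on the domain. After padding with unused variables, a bounded system therefore has the form
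$$\sum_{0\le i,j<k}a_{ij}z_{ij}=\tau,\qquad 0\le z_{ij}<2^\nu,\qquad k\ge2. \tag{1}$$

## 4 Small Quantised FNN and Linear Constraints

We begin with fixed-point arithmetic.

**Theorem 4.** *$\mathrm{Reach}_{\mathrm{fix}}(\mathrm{LP})$ is decidable in time $2^{O(n^2)}\mathrm{poly}(L)$. Under ETH, it is not decidable in time $2^{o(n^2)}\mathrm{poly}(L)$.*

For the lower bound we store $k$ variables in each of $k$ inputs. One neuron evaluates the left-hand side of (1) by Kronecker substitution. Since every product is rounded separately, one neuron can also check the same digit of all inputs.

**Lemma 5.** *A system (1) without marked variables can be translated in polynomial time into an equivalent instance of $\mathrm{Reach}_{\mathrm{fix}}(\mathrm{LP})$ with $5k+4$ nodes.*

*Proof.* Let $B=2^D$ be the least power of two with $D\ge\nu+3$ and $B/4>|\tau|+2^\nu\sum|a_{ij}|$. Take $f=kD+1$ and $b=4kD$. Node values and biases are given in units, so an edge of weight $w$ turns $X$ into $R(wX)$.

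The inputs $X_0,\dots,X_{k-1}$ are restricted to $[0,B^k-1]$. Write $X_i=\sum_jz_{ij}B^j$ with digits $0\le z_{ij}<B$. Put
$$H=\frac B2\sum_{j<k}B^j,\qquad H'=\Big(\frac B2-2^\nu\Big)\sum_{j<k}B^j,\qquad w_i=\sum_{j<k}a_{ij}B^{k-1-j}.$$
The first layer computes
$$Y_i=2(X_i+H)+1,\qquad Y_i'=2(X_i+H')+1,\qquad S=\sum_iw_iX_i+B^{2k}.$$
The second computes $U=R(S/B^{k-1})$, $V=R(S/B^k)$ and, for $j<k$,
$$A_j=\sum_i\left(R\Big(\frac{Y_i}{2B^{j+1}}\Big)-R\Big(\frac{Y_i'}{2B^{j+1}}\Big)\right).$$
The third copies the $A_j$ and computes $C=U-BV+B$. The output specification is
$$C=\tau+B,\qquad A_j=k(\gamma_j+1),\quad\text{where }\gamma_j=2^\nu\sum_{j<l<k}B^{l-j-1}.$$

All parameters are representable. All intermediate values are below $2B^{2k}$ in absolute value, so nothing overflows. No ReLU receives a negative argument, because $|\sum w_iX_i|<B^{2k}$, $Y_i\ge Y_i'>0$ and $|U-BV|\le(B+1)/2$.

*The constraints on the $A_j$ hold if and only if all digits are below $2^\nu$.* We use induction on $j$. Suppose that $z_{il}<2^\nu$ for all $i$ and all $l<j$. As $Y_i$ is odd, no tie occurs, and
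$$R\Big(\frac{Y_i}{2B^{j+1}}\Big)=\left\lfloor\frac{X_i+H+(B/2)B^j}{B^{j+1}}\right\rfloor .$$
The same holds for $Y_i'$ and $H'$. Add up the two numerators in base $B$. Neither has a carry out of a position below $j$. At position $j$, the digit sums are $z_{ij}+B$ and $z_{ij}+B-2^\nu$. The first always carries one, and the second does so exactly when $z_{ij}\ge2^\nu$. The higher digits of $H-H'$ contribute $\gamma_j$ to the difference. So the $i$th summand of $A_j$ is $\gamma_j+1$ if $z_{ij}<2^\nu$, and $\gamma_j$ otherwise. The claim follows.

*If all digits are below $2^\nu$, the constraint on $C$ is equation (1).* Expanding the products gives
$$S=B^{2k}+\sum_{d=0}^{2k-2}\sigma_dB^d,\qquad |\sigma_d|<B/4,\qquad \sigma_{k-1}=\sum a_{ij}z_{ij}.$$
For every $t$ we have $|\sum_{d<t}\sigma_dB^d|<B^t/2$. Hence rounding $S/B^t$ discards precisely the terms with $d<t$, and $U-BV=\sigma_{k-1}$. ∎

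*Proof (of Theorem 4).* For the upper bound, introduce an integer variable for each input and each intermediate result, in units. The relation $Y=R(wX)$ holds if and only if
$$|Y-wX|<\tfrac12,\qquad\text{or}\qquad |Y-wX|\le\tfrac12\ \text{ and }\ Y=2Y'\text{ for an integer }Y'. \tag{2}$$
Saturation has three linear cases and a ReLU has two. The instance is thus a disjunction of $2^{O(n^2)}$ integer programs, each with $O(n^2)$ variables and constraints. Apply Proposition 1.

For the lower bound, Subset Sum with $m$ items is a system (1) with $\nu=1$ and $k=O(\sqrt m)$. Lemma 5 gives $n^2=O(m)$, and (E) applies. ∎

We turn to floating-point arithmetic.

**Theorem 6.** *$\mathrm{Reach}_{\mathrm{float}}(\mathrm{LP})$ is decidable in time $L^{O(n^2)}$ and is W[1]-hard in $n$. Under ETH, there is $\eta'>0$ such that, for every sufficiently large fixed $n$, instances with at most $n$ nodes cannot be decided in time $O(L^{\eta'n^2})$.*

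There are exponentially many exponents, so the algorithm cannot enumerate them. It enumerates only the shifts that operations perform and leaves the exponents to an integer program.

**Lemma 7.** *An instance of $\mathrm{Reach}_{\mathrm{float}}(\mathrm{LP})$ is a disjunction of $p^{O(n^2)}$ integer programs with $O(n^2)$ variables, each computable in polynomial time.*

*Proof.* Let $E_0=E_{\min}-p+1$. Each representable number is uniquely $X2^E$ with integers $|X|<2^p$ and $E_0\le E\le E_{\max}-p+1$ such that $|X|\ge2^{p-1}$ or $E=E_0$. Introduce such a pair of variables for every value. Normalisation, ReLUs and comparisons with constants each need a constant number of linear cases.

The exact product with a constant $W2^{E'}$ is $T2^F$, where $T=WX$ and $F=E+E'$.

For a sum, guess the order of the exponents, say $E_1\ge E_2$. If $E_1-E_2\ge p+2$, the first operand is normal and the second is below $2^{E_1-2}$ in absolute value. The result is then the first operand. Otherwise guess $j=E_1-E_2$. The exact sum is $T2^F$ with $T=2^jX_1+X_2$ and $F=E_2$.

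In both cases $T$ and $F$ are linear in the variables, and it remains to round. Guess the sign of $T$. If $T\ne0$, also guess its bit length $\ell\le2p+1$. Then $\mathrm{ulp}(T2^F)=2^{F+d}$ for $d=\max(\ell-p,E_0-F)$. Guess which term attains the maximum. Guess also either that $d>\ell$, in which case the result is zero, or the value $d\in[\ell-p,\ell]$. In the latter case the result is $R(T/2^d)\,2^{F+d}$, which (2) expresses linearly. A constant number of further cases handle a rounded significand $\pm2^p$ and saturation.

Each guess is enforced by linear constraints, and there are $O(p^3)$ cases per operation. ∎

For the lower bound we simulate marked variables. A floating-point sum is rounded at a position that depends on its leading bit. This is commonly used to compute the power of two next to a number, cf. [Rump et al., 2008]. Our difficulty is that $k^2$ tests must fit into $O(k)$ nodes. Each test must therefore run inside the running sum of a neuron, without storing any intermediate value, and must leave that sum ready for the next test. The following lemma achieves this by double rounding. It is proved in the appendix.

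**Lemma 8.** *Let $p\ge32$ and $E_{\max}\ge4p$. Let $u\ge4$ and $B\ge2^{\nu+3}$ be powers of two with $G=Bu\le2^{p/2}$. There is a sequence of 22 summands, each a representable constant or a signed power of two times a variable $v$, with the following property. Suppose that*
$$v=hG+zu+\lambda\le2^{p/2}$$
*for integers $h\ge0$, $0\le z<B$ and even $0<\lambda<u$. Let $c\ge0$ be an integer with $(c+2)G\le2^{p/2}$. Then:*

*(a) adding the summands to $cG$ in floating-point arithmetic, in order, gives $(c+\delta)G$ with $\delta\in\{0,1\}$;*

*(b) if $c=0$ and $z<2^\nu$, then $\delta=0$ if and only if $z+1$ is a power of two.*

*The sequence is computable in time polynomial in $p$, and the positions at which $v$ occurs do not depend on the parameters.*

**Lemma 9.** *A system (1) with marked variables can be translated in polynomial time into an equivalent instance of $\mathrm{Reach}_{\mathrm{float}}(\mathrm{LP})$ with $31k+5$ nodes.*

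*Proof.* Choose $B=2^D$ as in Lemma 5, put $p=4kD$, and take the least $e$ with $E_{\max}\ge4p$. We use the standard rounding constant $M=3\cdot2^{p-2}$, cf. [Muller et al., 2018]. The representable numbers in $[2^{p-1},2^p]$ are exactly the integers, and $M$ is even. Hence
$$\mathrm{fl}(M+s)=M+R(s)\qquad\text{for }|s|<2^{p-2}. \tag{3}$$

Restrict $k$ inputs to $[0,B^k-1]$. The first two layers add and subtract $M$. They produce integers $X_i$ in the same interval, and every tuple of such integers arises.

Append the three layers from Lemma 5. The first and last of these have integer weights and are evaluated exactly. To simulate the middle one, put a node of constant value $M$ at the start of the preceding layer. Give each of $A_j,U,V$ weight $1$ on this node and bias $-M$. Their running sums then stay in $[2^{p-1},2^p]$, so each addition rounds to an integer. No summand of $A_j$ causes a tie, and (3) applies directly to $U$ and $V$. These nodes therefore take the same values as in Lemma 5. Its output specification again says that the digits $z_{ij}$ of the $X_i$ satisfy (1).

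It remains to check the marks. For each $i$, append a group of 22 nodes to the third layer. They hold $v_i=4X_i+2$ at the positions where Lemma 8 uses $v$, and $1$ elsewhere. For $u=4B^j$ and $G=Bu$ we have
$$v_i=hG+z_{ij}u+\lambda,\qquad \lambda=4(X_i\bmod B^j)+2,$$
for an integer $h\geq 0$. Both $v_i$ and $(k+2)G$ are at most $B^{2k}=2^{p/2}$.

Add neurons $T_0,\dots,T_{k-1}$ with bias zero to the fourth layer. On group $i$, the weights of $T_j$ produce the summands of Lemma 8 for $u=4B^j$ if $z_{ij}$ is marked. All other weights of $T_j$ are zero. By (a), the running sum after each group is a multiple of $G$, and these multiples never decrease. By (b), if the digits are below $2^\nu$, then $T_j=0$ exactly when all marks in column $j$ are respected. Copy the $T_j$ to the output and require them to be zero.

The input layer and the five further layers have sizes $k$, $k$, $k$, $24k+2$, $2k+2$ and $2k+1$. ∎

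*Proof (of Theorem 6).* The upper bound follows from Lemma 7, Proposition 1 and $p\le L$.

For the lower bounds, we show that a marked variable can select an entry from a list. Let $t_0,\dots,t_{\ell-1}$ be natural numbers below $Q=2^\Lambda$, and put $T=\sum_it_iQ^{\ell-1-i}$. Consider the following constraints on natural numbers, where $\pi$ is a power of two:
$$\pi\le Q^{\ell-1},\qquad \pi-1=(Q-1)y_1,$$
$$T\pi=Q^\ell y_2+Q^{\ell-1}t+y_3,\qquad t<Q,\qquad y_3<Q^{\ell-1}.$$
Since $2^\Lambda-1$ divides $2^a-1$ exactly when $\Lambda$ divides $a$, the first line says that $\pi=Q^i$ for some $i<\ell$. The second then says that $t=t_i$. With $\pi-1$ as a marked variable and three slack variables, this is a bounded system with eight variables and $\nu=\Lambda\ell$.

To choose exactly $K$ items with a given sum, take $K$ copies of this system for the list of items. Require $\pi_1<\dots<\pi_K$ and prescribe the sum of the selected entries. Lemma 9 gives an instance with $O(\sqrt K)$ nodes, which proves W[1]-hardness.

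For the last claim we use the usual splitting argument, cf. [Pătraşcu and Williams, 2010]. Fix a large $n$, and let $k=\lfloor(n-5)/31\rfloor$ and $K=\lfloor k^2/8\rfloor$. Take a Subset Sum instance with $m\ge K$ items and length $L_0$. Split its items into $K$ groups of size at most $\lceil m/K\rceil$, and list the subset sums of each group. Selecting one entry per list with the prescribed total is a bounded system with $8K$ variables.

Lemma 9 turns it into an instance with at most $n$ nodes. Its length and construction time are at most $(2^{m/K}L_0)^{c_0}$ for an absolute constant $c_0$. The ratio $n^2/K$ is also bounded by an absolute constant. For small enough $\eta'$ and large enough $n$, an algorithm with running time $O(L^{\eta'n^2})$ would thus contradict (E). ∎

In Lemmas 5 and 9, every ReLU receives a non-negative argument on every admissible input. Theorems 4 and 6 therefore also hold for networks without activation functions. Over the rationals, reachability for such a network is a single linear program.

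## 5 Small Dynamically Quantised FNN and Linear Constraints

A value may now have exponentially many bits. In fixed-point arithmetic this causes no further cost.

**Theorem 10.** *$\mathrm{Reach}(\mathrm{fix},\mathrm{LP})$ is decidable in time $2^{O(n^2)}\mathrm{poly}(L)$. Under ETH, it is not decidable in time $2^{o(n^2)}\mathrm{poly}(L)$.*

*Proof.* The lower bound is inherited from Theorem 4. For the upper bound, put $P_1=2^f$ and $P_2=2^{b-f}$. The format enters the programs of Theorem 4 only through biases, interval endpoints and range bounds. After clearing denominators, each program has the form
$$Az\le\beta,\qquad\beta=\beta_0+P_1\beta_1+P_1P_2\beta_2,$$
where $A,\beta_0,\beta_1,\beta_2$ are integral and of polynomial length. Every variable is bounded on both sides in terms of earlier ones, so $A$ has full column rank $d$. Let $\Delta$ be Hadamard's bound on its subdeterminants.

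Apply Proposition 2 to a vertex. The program is feasible if and only if some point
$$z=A_I^{-1}\beta_I+y/\det A_I$$
is integral and satisfies $Az\le\beta$. Here $I$ ranges over sets of $d$ independent rows, and $y$ over integer vectors with $\|y\|_\infty\le d\Delta^2$.

Let $\Pi$ be the product of all $|\det A_I|$. It has $2^{O(n^2)}\mathrm{poly}(L)$ bits. For given $I$ and $y$, integrality of $z$ depends only on $P_1$ and $P_2$ modulo $\Pi$. The condition $Az\le\beta$ consists of inequalities
$$\lambda_0+P_1(\lambda_1+P_2\lambda_2)\ge0$$
with integers $|\lambda_i|\le\Gamma$, for a computable $\Gamma$ of polynomial length that is independent of $I$ and $y$. For any positive integer $P_2$, the truth of such an inequality is the same for all $P_1>2\Gamma$. The same holds with the roles of $P_1$ and $P_2$ exchanged.

We may therefore replace each $P_i>2\Gamma$ by the least integer above $2\Gamma$ that is congruent to it modulo $\Pi$. Repeated squaring finds this integer. The resulting program has length $2^{O(n^2)}\mathrm{poly}(L)$, and Proposition 1 applies. ∎

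In floating-point arithmetic, bounding the number of nodes no longer helps.

**Theorem 11.** *$\mathrm{Reach}(\mathrm{float},\mathrm{LP})$ is NP-complete. It is NP-hard already for FNN with three inputs, one hidden layer of three neurons, and three outputs.*

The network will search the binary expansion of a rational number for a given word. Chistikov et al. [2024] note that two-variable constraints involving $2^\kappa$ capture discrete logarithms. We need NP-hardness, which follows from a Chinese-remainder encoding in the manner of Stockmeyer and Meyer [1973].

**Lemma 12.** *From a Subset Sum instance one can compute in polynomial time positive integers $q,c,\alpha,\beta,\kappa_0$ with $q/2<c<q$, $\alpha<\beta\le q$ and $\beta-\alpha\le q/4$ such that the instance is positive if and only if*
$$qW+\alpha<c\,2^\kappa<qW+\beta \tag{4}$$
*for some integers $W$ and $\kappa\ge0$. In that case there is a solution with $1\le\kappa\le\kappa_0$ and $1\le W<2^\kappa$.*

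*Proof.* Let $a_1,\dots,a_m$ be the items and $\tau$ the target. Choose $\nu\geq1$ with $\tau,\sum a_i<2^\nu$, and put $\Lambda=2\nu+3$ and $Q=2^\Lambda$. For $t<2^\nu$, let $\langle t\rangle$ be the binary word $1^{\nu+1}\,0\,t\,0$, with $t$ written in $\nu$ bits. As a number, $\langle t\rangle=\langle0\rangle+2t$. Let $\ell_1,\dots,\ell_m$ be the first $m$ primes, and put
$$\theta=\frac{\langle0\rangle}{Q-1}+\sum_{i=1}^m\frac{2a_i}{Q^{\ell_i}-1}.$$
This fraction has polynomial length. Expanding the geometric series shows that its $j$th fractional digit in base $Q$ is $\langle\sum_{\ell_i\mid j}a_i\rangle$. In particular, $1/2<\theta<1$. The sum of any subset $I$ appears at $j=\prod_{i\in I}\ell_i+\prod_{i\le m}\ell_i\ge2$.

A run of $\nu+1$ ones occurs only at the start of a digit. So the word $\langle\tau\rangle$ occurs in the binary expansion of $\theta$ if and only if the instance is positive. The expansion has infinitely many zeros and ones. Hence the word occurs directly after bit $\kappa$ exactly when the fractional part of $2^\kappa\theta$ lies strictly between $\langle\tau\rangle/Q$ and $(\langle\tau\rangle+1)/Q$.

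Write $\theta=c/q$ with $Q\mid q$. Put $\alpha=q\langle\tau\rangle/Q$ and $\beta=\alpha+q/Q$. The condition becomes (4), with $W=\lfloor2^\kappa\theta\rfloor$. Digit $j$ corresponds to $\kappa=(j-1)\Lambda$, so $\kappa_0=2\Lambda\prod_i\ell_i$ suffices. ∎

*Proof (of Theorem 11).* For membership, multiply all values by $2^{p-1-E_{\min}}$, so that representable numbers become integers. The exact result $T$ of an operation is a linear form in these integers. Before saturation, it is rounded to $Y$ if and only if there is $j\ge0$ such that

- $|T|<2^{j+p}$, and $j=0$ or $|T|\ge2^{j+p-1}$;
- $Y\bmod2^j=0$;
- $2|Y-T|<2^j$, or else $2|Y-T|=2^j$ and $Y\bmod2^{j+1}=0$.

The scaled biases, interval endpoints and saturation bounds are linear combinations of powers of two, whose exponents are linear in $p$ and $2^{e-1}$. Introduce variables for all exponents and guess all case distinctions. This gives a system of polynomial length to which Proposition 3 applies.

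For hardness, take the numbers from Lemma 12. Let $2^a$ be the least power of two that is at least $4q$. Put $p=\kappa_0+a+1$, and take the least $e$ with $E_{\max}\ge2p$. The network has inputs $x,y,w$, in this order, and computes
$$
\begin{aligned}
u&=\mathrm{relu}(-x+y), & o_1&=\mathrm{relu}(u),\\
z&=\mathrm{relu}(-x+w), & o_2&=\mathrm{relu}(-\alpha u-qz+c),\\
z'&=\mathrm{relu}(-\tfrac12x-\tfrac12y+w),\qquad & o_3&=\mathrm{relu}(\beta u+qz'-c).
\end{aligned}
$$
The specifications are $x,y,w\ge2^a$, $\ 0<o_1\le\frac12$, $\ o_2>0$ and $o_3>0$. All parameters are representable.

Write $g=\mathrm{ulp}(x)$ and $\mu=\mathrm{fl}((x+y)/2)$. Halving is exact, so $z'=\mathrm{relu}(\mathrm{fl}(w-\mu))$. We first observe:

> (∗) If $x<y<x+1$ and $x\le w<x+1$, then every operation except the one producing $\mu$ is exact.

Indeed, $x,y,w,\mu$ are multiples of $g$. So is $c$, because $g\le y-x<1$ and $g$ is a power of two. The three differences and all intermediate results of the output layer are then multiples of $g$ of absolute value at most $3q\le x$. All such numbers are representable.

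Suppose that (4) holds with $1\le\kappa\le\kappa_0$ and $1\le W<2^\kappa$. Take $x=2^{p-1-\kappa}\ge2^a$, so that $g=2^{-\kappa}$, and put $y=x+g$ and $w=x+Wg$. The midpoint of $x$ and $y$ is a tie, which is resolved to $\mu=x$. By (∗), $u=g$ and $z=z'=Wg$, and (4) gives $o_2,o_3>0$.

Conversely, suppose that the specifications hold. Monotonicity of rounding yields three facts.

- From $0<u\le\frac12$ we get $x<y<x+1$, and thus $\mu\ge x$.
- From $o_2>0$ we get $qz<c$, and thus $z<1$ and $w<x+1$.
- From $o_3>0$ and $\beta u\le q/2<c$ we get $z'>0$, and thus $w>\mu\ge x$.

So (∗) applies, and
$$qz+\alpha u<c<qz'+\beta u,\qquad z-z'=\mu-x\ge0. \tag{5}$$
In particular, $\mu-x<(\beta-\alpha)u/q\le u/4$.

Assume that $y\ne x+g$. Then $y\ge x+2g$, so $\mu-x\ge g$. Consecutive representable numbers in $[x,2x]$ are at most $2g$ apart, so also $\mu-x\ge u/2-g$. Adding these bounds gives $\mu-x\ge u/4$, a contradiction.

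Hence $u=g=2^{-\kappa}$ for some $\kappa\ge1$, and $z=Wg$ for an integer $W$. Since $z'\le z$, dividing (5) by $g$ yields (4). ∎

Alsmann et al. [2026] also state membership in NP and argue by guessing an input of polynomial length. Such an input need not exist, which is why we gave a different proof. If all items equal $1$ and $\tau=m$, then every witness above has $y-x=2^{-\kappa}$ with $\kappa\ge(2^m-1)\Lambda$. One of $x,y$ then has a denominator of exponential length.

## 6 Small Quantised FNN and BV Constraints

Bit-vector specifications can restrict digits directly. Kronecker substitution alone therefore settles this case, which we record for completeness.

**Proposition 13.** *In both arithmetics, $\mathrm{Reach}_{\mathcal F}(\mathrm{BV})$ is NP-complete for FNN with one input and one neuron.*

*Proof.* Membership is shown in [Alsmann et al., 2026]. Given items $a_0,\dots,a_{m-1}$ and a target $\tau$, let $B=2^D\ge4$ exceed $\tau$ and $\sum a_j$. Consider the input and the weight
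$$x=B^{2m}+\sum_jz_jB^j\quad(z_j\in\{0,1\}),\qquad w=B^{2m}+\sum_ja_jB^{m-1-j}.$$
The product $wx$ lies in $[B^{4m},2B^{4m})$, and its digit at $B^{m-1}$ is $\sum a_jz_j$. It is computed exactly for $f=0$ and $b=4mD+2$, and also for $p=4mD+1$ and $E_{\max}\ge p$. The leading bits of $x$ and $wx$ do not depend on the $z_j$, so all digits occupy fixed positions of the words. One masked equation enforces the shape of $x$, and another compares the digit with $\tau$. ∎

## 7 Outlook

Table 1 summarises the results. Counting nodes separates settings that NP-completeness does not distinguish, and shows that sound verification does carry an asymptotic overhead under ETH.

| | Fixed-point | Floating-point |
|---|---|---|
| Quantised, LP | $2^{\Theta(n^2)}\mathrm{poly}(L)$ (Thm. 4) | $L^{\Theta(n^2)}$, W[1]-hard (Thm. 6) |
| Dynamic, LP, dyadic parameters | $2^{\Theta(n^2)}\mathrm{poly}(L)$ (Thm. 10) | NP-complete for $n=9$ (Thm. 11) |
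| Quantised, BV | NP-complete for $n=2$ (Prop. 13) | NP-complete for $n=2$ (Prop. 13) |

*Table 1: Reachability for FNN with $n$ nodes. Lower bounds on running time assume ETH. Over the rationals, time $2^n\mathrm{poly}(L)$ suffices for linear specifications.*

The proofs also locate the overhead. If a fixed-point implementation accumulates each weighted sum exactly and rounds once, the encoding in Theorem 4 needs only $O(n)$ variables. The running time then returns to $2^{O(n)}\mathrm{poly}(L)$. Fused multiply-add does not have this effect in floating-point arithmetic, since all products in Lemma 9 are already exact.

Our lower bounds let the precision grow. This is unavoidable, because a format with $b$ bits admits only $2^{bn}$ inputs, but the exact joint dependence on $b$ and $n$ remains open. Lemma 9 uses left-to-right summation, and we do not know whether its quadratic exponent persists for every order. Finally, our dynamic upper bounds do not cover weights such as $1/3$, whose rounded values have exponential length. We leave open whether fixed-point reachability with such weights is polynomial for each fixed $n$.

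## A Omitted Proof from Section 4

*Proof (of Lemma 8).* Put
$$\varepsilon=2^{1-p},\qquad M=3\cdot2^{p-2},\qquad Z=2^{p/2},\qquad g=G/4,\qquad r=zu+\lambda.$$
Then $v=hG+r$ with $0<r<G$, and $6\varepsilon Z<1/4$. The exponent range excludes overflow and underflow in what follows.

Let UP be the three summands $(G-1)/2,\ GM,\ -GM$, and let DOWN be $-(G-1)/2,\ GM,\ -GM$. Apply either to an integer $s$ with $|s|\le2Z$. The first addition is exact. By (3), scaled by $G$, the other two round to the nearest multiple of $G$, and no tie occurs. So UP yields $G\lceil s/G\rceil$ and DOWN yields $G\lfloor s/G\rfloor$.

The 22 summands form four phases.

| Phase | Summands |
|---|---|
| I | $-v$, UP, $v$, $u$ |
| II | $\varepsilon v/2$, $\ \varepsilon g/2$, $\ g$, $\ -\varepsilon v/2$ |
| III | $1/2$, $\ M$, $\ -M$ |
| IV | $-(g+u)$, $\ -v$, UP, $v$, DOWN |

*Part (a).* Phase I takes $cG$ through $(c-h)G-r$, $(c-h)G$ and $cG+r$ to the even integer
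$$\rho=cG+r+u.$$
The next five summands have exact sum $g+\frac12+\varepsilon g/2$. Each of these additions has error at most $\varepsilon Z$, because the running sum stays below $2Z$. The result is therefore within $6\varepsilon Z<1/4$ of $\rho+g+\frac12$. By (3), Phase III ends at $\rho+g+\delta$ for some $\delta\in\{0,1\}$.

Phase IV then passes through
$$cG+r+\delta,\quad (c-h)G+\delta,\quad (c-h+\delta)G,\quad (c+\delta)G+r$$
and ends at $(c+\delta)G$.

*Part (b).* Let $c=0$ and $z<2^\nu$, and let $\mu$ be the largest power of two not exceeding $z+1$. Since $\rho=(z+1)u+\lambda$, we have
$$\mu u\le\rho<2\mu u\le g.$$
Put $\chi=0$ if $z+1=\mu$, and $\chi=1$ otherwise. We show that $\delta=\chi$. If $\chi=0$, then $0<r<\mu u$. If $\chi=1$, then $z\ge\mu$ and $\lambda>0$ give $\mu u<r<2\mu u$. In both cases, $\chi\mu u$ is the unique multiple of $\mu u$ nearest to $r/2$.

We follow the four additions of Phase II, using $v/2=2hg+r/2$.

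1. The spacing of representable numbers in $[\rho,\rho+1)$ is $\varepsilon\mu u$, which divides both $\rho$ and $2\varepsilon hg$. Adding $\varepsilon v/2$ gives $\rho+\varepsilon(2hg+\chi\mu u)$.

2. Adding $\varepsilon g/2$ is exact, since $\mu u$ divides $g/2$ and the sum stays below $\rho+1$.

3. Adding $g$ moves the sum into $[g,2g)$, where the spacing is $\varepsilon g$. In units of this spacing, the exact sum is
$$\frac{\rho+g}{\varepsilon g}+2h+\frac12+\chi\,\frac{\mu u}{g}.$$
The first two terms are even integers, and $0<\mu u/g\le\frac12$. If $\chi=0$, this is a tie and is rounded down. If $\chi=1$, it is rounded to the next integer. The result is $\rho+g+\varepsilon(2h+\chi)g$.

4. Adding $-\varepsilon v/2$ has exact result $\rho+g+\varepsilon\chi g-\varepsilon r/2$, which still lies in $[g,2g)$. As $r<g$, it is rounded to $\rho+g+\varepsilon\chi g$.

In Phase III, adding $\frac12$ is exact. Since $\rho+g$ is even,
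$$R\big(\rho+g+\tfrac12+\varepsilon\chi g\big)=\rho+g+\chi .$$
Hence $\delta=\chi$. ∎
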